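# Converging to an exactly feasible point in smooth constrained global optimization via an auxiliary function method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible global minimization problems on a box in $R^n$ with a $C^1$ objective and $C^1$ constraints. The convergence theorem of Zhu and Ali allows positive errors in both feasibility and optimality. We show that either error can be removed with no further assumption. A new auxiliary function selects incumbents among the trial points of any dense search. With probability one the incumbents follow a path of finite length to an exactly feasible $\epsilon$-optimal point. A variant converges to an $\epsilon$-feasible point whose value does not exceed the optimal one. Under a weak stability condition, both errors can be removed together. Without it this is impossible for $n\ge2$: every randomized algorithm has a $C^\infty$ problem on which it converges to a global minimizer with probability zero. For $n\ge 3$ and unit Lipschitz constant, our expected path length $O(n(1+1/\epsilon))$ is optimal up to an absolute factor, and no deterministic algorithm can guarantee a path of finite length to a feasible point.

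*Keywords:* Constrained global minimization; Auxiliary function method; Convergence of iterates; Finite length

## 1. Introduction

We are concerned with the problem

$$(P)\quad \min f(x)\quad \text{s.t.}\quad g_i(x)\le 0,\ i\in I,\qquad h_i(x)=0,\ i\in J,\qquad x\in X,$$

in which $I$ and $J$ are finite, all functions are of class $C^1$, and the box is scaled to $X=[0,1]^n$. The feasible set $S$ is assumed nonempty. We write $f^*$ for the optimal value and $S^*$ for the set of global minimizers, and measure infeasibility by

$$p(x)=\sum_{i\in I}\max\{0,g_i(x)\}^2+\sum_{i\in J}h_i(x)^2. \tag{1}$$

Methods for $(P)$ are either deterministic or stochastic. The deterministic ones include branch and bound [2], global augmented Lagrangian methods [3] and exact penalty methods [4]. Their convergence theorems say that every accumulation point is optimal or $\epsilon$-optimal. When there are several solutions, the sequence may oscillate among them. Complexity results for Lipschitz optimization, such as [5], concern function values and do not exclude this.

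The same is true of the results for random search [6,7]. Consensus-based methods do approach a minimizer, but their analysis uses growth conditions and, for general constraints, assumptions such as exactness of a penalty [8,9]. In local optimization, convergence of the whole sequence is usually obtained by proving that its path has finite length. This relies on the Kurdyka–Łojasiewicz inequality and yields a critical point [10]. Without such structure, several standard methods fail to converge even on smooth convex problems [11].

The closest work is that of Zhu and Ali [1], who combine uniform random starting points with an auxiliary function. Their main result [1, Theorem 9] states that, for a fixed $\epsilon>0$, the incumbents converge with probability one to a point satisfying

$$f(x)<f^*+2\epsilon,\qquad p(x)<\epsilon. \tag{2}$$

The proof given there shows that the incumbents eventually satisfy (2). Such points may be both infeasible and suboptimal.

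We determine how far (2) can be strengthened under the same hypotheses. We change the rule that chooses the incumbent. The trial points may come from any dense search, including the uniform sampling of [1], and no Lipschitz constant has to be known. The results are these.

- For every $\epsilon>0$, the incumbents converge with probability one, along a path of finite expected length, to a point with $p(x)=0$ and $f(x)\le f^*+\epsilon$ (Theorem 4). A variant gives $p(x)<\epsilon$ and $f(x)\le f^*$ (Corollary 1).
- With vanishing tolerances they converge with probability one to a single exact global minimizer, provided the problem is stable in the sense of Definition 1 (Theorem 5). No uniqueness or growth condition is needed.
- For $n\ge2$, no algorithm removes both errors on all smooth problems, even with positive probability (Theorem 6).
- For $n\ge3$ and unit Lipschitz constant, the length bound is optimal in $n$ and $\epsilon$, and finite length requires randomization (Theorem 7).

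To our knowledge these statements are new, but several ingredients are borrowed. Lower estimates on cells are standard in branch and bound [2]. Convergent selection from shrinking compact sets is known in computable analysis [12], and selection with bounded movement is known for convex sets [13]. Our tree weights follow the multiscale entropy methods for metrical task systems [14,15], and shared exponential variables are a known coupling [16]. The lower bounds use the harmonic-sum adversary of [17] and a density argument from computability theory [18]. Corollary 1 uses Clarke's observation that almost every constraint level is calm [19].

Section 2 introduces the auxiliary function, and Section 3 builds the method on it. Convergence is proved in Section 4. Section 5 contains the lower bounds.

## 2. Auxiliary function and its properties

Throughout, $\|\cdot\|$ is the maximum norm. The functions $f$ and $p$ are Lipschitz on $X$ with a common constant $L\ge1$. Apart from Lemma 2, Sections 2–4 use only this fact, $p\ge 0$, and $S=\{x\in X:p(x)=0\}\neq\emptyset$.

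For $u\ge0$ define the relaxed optimal value

$$\varphi(u)=\min\{f(x):x\in X,\ p(x)\le u\},$$

and let $x_u$ be a point attaining it. The function $\varphi$ is nonincreasing, and $\varphi(0)=f^*$.

**Lemma 1.** *As $u\downarrow0$, we have $\operatorname{dist}(x_u,S^*)\to0$ and $\varphi(u)\to f^*$.*

**Proof.** Every accumulation point of $x_u$ satisfies $p=0$ and $f\le f^*$, so it lies in $S^*$. Both claims follow from the compactness of $X$. □

**Definition 1.** The problem is *stable* if $(f^*-\varphi(u))\ln(1/u)\to0$ as $u\downarrow0$.

**Lemma 2.** *With $p$ given by (1), problem $(P)$ is stable in each of the following cases:*

(1) *the Mangasarian–Fromovitz constraint qualification, with the bounds of $X$ counted as constraints, holds at every global minimizer;*

(2) *all $g_i$ and $h_i$ are real analytic near $X$. This includes the case $I=J=\emptyset$.*

**Proof.** In both cases each global minimizer has a neighborhood in $X$ on which

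$$\operatorname{dist}(x,S)\le Cp(x)^\gamma \tag{3}$$

for some $C,\gamma>0$. In case (1) this is Robinson's error bound [20], with $\gamma=1/2$. In case (2) we use the Łojasiewicz inequality [21, Theorem 6.4]: if $a,b$ are continuous subanalytic functions on $X$ and $a$ vanishes wherever $b$ does, then $|a|\le C|b|^\gamma$. It applies to $a=\operatorname{dist}(\cdot,S)$ and $b=p$.

Since $S^*$ is compact, (3) holds with one pair $C,\gamma$ on a neighborhood of $S^*$. By Lemma 1 this neighborhood contains $x_u$ for small $u$. Hence $f^*\le\varphi(u)+LCu^\gamma$. □

A *cell of depth $j$* is one of the $2^{nj}$ closed dyadic subcubes of $X$ with side $2^{-j}$. Each cell has $2^n$ children. Suppose that a point $c_Q\in Q$ is given for every cell $Q$. For $Q$ of depth $j$ and $l>0$, put

$$f_l(Q)=f(c_Q)-l2^{-j},\qquad p_l(Q)=p(c_Q)-l2^{-j}.$$

Our auxiliary function is

$$T(Q,t,l)=\max\{f_l(Q)-t,\ p_l(Q)\}. \tag{4}$$

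Like the function $F$ of [1], it tests feasibility and a target value $t$ together. Define

$$\mathcal K_j(t,l)=\{Q\text{ of depth }j:T(Q,t,l)\le0\},$$

$$m_j(l)=\min\{f_l(Q):Q\text{ of depth }j,\ p_l(Q)\le0\},$$

with $\min\emptyset=+\infty$. Then $\mathcal K_j(t,l)$ is nonempty exactly when $t\ge m_j(l)$.

We call $l$ *admissible at depth $j\ge1$* if $m_j(l)<\infty$ and every cell $Q$ of depth $j$, with parent $Q'$, satisfies

$$f_l(Q)\ge f_l(Q'),\qquad p_l(Q)\ge p_l(Q'). \tag{5}$$

This can be checked from finitely many function values.

**Theorem 1.** (1) *Every $l\ge2L$ is admissible at every depth.*

(2) *If $l$ is admissible at depth $j$, then $m_j(l)\ge m_{j-1}(l)$. Moreover, for $t\le t'$, every cell of $\mathcal K_j(t,l)$ has its parent in $\mathcal K_{j-1}(t',l)$.*

(3) *If $l$ is admissible at all depths from $j$ on, then*

$$\varphi(l2^{-j})-l2^{-j}\le m_j(l)\le f^*.$$

**Proof.** (1) Since $\|c_Q-c_{Q'}\|\le2^{1-j}$, we have $f_l(Q)-f_l(Q')\ge(l-2L)2^{-j}\ge 0$, and likewise for $p$. A cell containing a feasible point has $p(c_Q)\le L2^{-j}$, so $m_j(l)<\infty$.

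(2) Both statements follow directly from (5).

(3) Take nested cells of depths $j,j+1,\dots$ containing a global minimizer. Along this chain $f_l$ and $p_l$ are nondecreasing, and they tend to $f^*$ and $0$. The first cell therefore has $f_l\le f^*$ and $p_l\le0$, which gives the upper bound. A cell attaining $m_j(l)$ has $p(c_Q)\le l2^{-j}$, so $f(c_Q)\ge\varphi(l2^{-j})$. This gives the lower bound. □

By Theorem 1, the families $\mathcal K_j$ are nested as long as $l$ is unchanged and the target does not rise. It remains to follow nested families without moving much.

## 3. Auxiliary function method

We first describe how to select a cell from a nonempty family $\mathcal K$ of cells of depth $j$. Put

$$\theta_k=\Big(\frac{k}{k+1}\Big)^2,\qquad \log_2A_k=n(k+1)^2\sum_{i\ge k}\frac1{(i+1)^2},$$

so that $A_k=2^nA_{k+1}^{\theta_{k+1}}$. Give a cell $Q$ of depth $j$ the weight $W(Q)=A_j$ if $Q\in\mathcal K$, and $W(Q)=0$ otherwise. For a cell $Q$ of depth $k<j$, let

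$$W(Q)=\sum_{R\text{ child of }Q}W(R)^{\theta_{k+1}}. \tag{6}$$

By induction, $W(Q)=0$ if $Q$ contains no cell of $\mathcal K$, and $1\le W(Q)\le A_k$ otherwise.

Attach to the cells independent exponential random variables $E_Q$ of mean one. Each is drawn once and then kept. Starting from $X$, pass from the current cell of depth $k$ to the child $R$ of positive weight that minimizes $E_R/W(R)^{\theta_{k+1}}$. Ties have probability zero and are broken in a fixed order. This descent ends in a cell of $\mathcal K$, called the *selected cell*.

**Lemma 3.** *Let $a_R\ge b_R\ge0$ be finitely many numbers with $\sum b_R>0$, and interpret $E_R/0$ as $+\infty$. The index minimizing $E_R/a_R$ equals $R$ with probability $a_R/\sum a_{R'}$. It differs from the index minimizing $E_R/b_R$ with probability at most $1-\sum b_R/\sum a_R$.*

**Proof.** The first claim is the usual formula for competing exponential variables. For the second, fix $R$ with $b_R>0$. Both indices equal $R$ if $E_{R'}>E_Ra_{R'}/b_R$ for all $R'\ne R$. This event has probability

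$$\frac{b_R}{b_R+\sum_{R'\ne R}a_{R'}}\ge\frac{b_R}{\sum a_{R'}}.$$

These events are disjoint for different $R$, and summing their probabilities proves the claim. □

**Theorem 2.** *Let $j\ge1$ run through a finite or infinite interval of integers. Let $\mathcal K_j$ be nonempty families of cells of depth $j$ such that every cell of $\mathcal K_{j+1}$ has its parent in $\mathcal K_j$. Suppose that these families and the points $c_Q$ are not random. If $x_j=c_Q$ for the selected cell $Q$ of $\mathcal K_j$, then*

$$\mathbb E\sum_j\|x_{j+1}-x_j\|\le14n+1.$$

**Proof.** Let $W_j$ be the weights belonging to $\mathcal K_j$. On cells of depth $j$ we have $W_{j+1}\le W_j$, because there $W_{j+1}$ is at most $A_j$ and vanishes outside $\mathcal K_j$. By (6) the inequality extends to all smaller depths. For $W_j(Q)>0$ put

$$\rho_j(Q)=1-\frac{W_{j+1}(Q)}{W_j(Q)}\in[0,1].$$

Since $1\le W_j(X)\le A_0$,

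$$\sum_j\rho_j(X)\le\sum_j\ln\frac{W_j(X)}{W_{j+1}(X)}\le\ln A_0=\frac{\pi^2\ln2}{6}\,n<1.15\,n. \tag{7}$$

Fix $j$. Let $Q_0,\dots,Q_j$ and $Q'_0,\dots,Q'_{j+1}$ be the descents for $\mathcal K_j$ and $\mathcal K_{j+1}$. Take $k<j$, write $\theta=\theta_{k+1}$, and condition on the variables $E_Q$ of depth at most $k$. These determine $Q_k$ and $Q'_k$.

By Lemma 3, $Q_{k+1}=R$ with conditional probability $\pi(R)=W_j(R)^\theta/W_j(Q_k)$. Summing over the children of positive weight, and using (6) and $(1-\rho)^\theta\le1-\theta\rho$, we obtain

$$\rho_j(Q_k)=\sum_R\pi(R)\big[1-(1-\rho_j(R))^\theta\big]\ge\theta\sum_R\pi(R)\rho_j(R).$$

Thus $\mathbb E\rho_j(Q_{k+1})\le\mathbb E\rho_j(Q_k)/\theta_{k+1}$. As $\theta_1\cdots\theta_k=(k+1)^{-2}$, it follows that

$$\mathbb E\rho_j(Q_k)\le(k+1)^2\rho_j(X).$$

If $Q'_k=Q_k$, Lemma 3 bounds the conditional probability of $Q'_{k+1}\ne Q_{k+1}$ by $\rho_j(Q_k)$. Hence

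$$\Pr\{Q'_k=Q_k,\ Q'_{k+1}\ne Q_{k+1}\}\le(k+1)^2\rho_j(X).$$

On this event $x_j$ and $x_{j+1}$ both lie in $Q_k$, so their distance is at most $2^{-k}$. If the event occurs for no $k<j$, both lie in $Q_j$. Therefore

$$\mathbb E\|x_{j+1}-x_j\|\le2^{-j}+\rho_j(X)\sum_{k\ge0}(k+1)^22^{-k}=2^{-j}+12\rho_j(X).$$

Now sum over $j$ and use (7). □

The idea of the method is as follows. At depth $j$ we regard $m_j(l)$ as a lower estimate of $f^*$, and guess that $m_j(l)+\epsilon_j$ is an upper estimate. The target is the smallest guess made since the last restart. We restart only when the data contradict the target or the value of $l$. Between restarts the families are nested, so Theorem 2 applies.

The method takes tolerances $\epsilon_j\ge0$ and a sequence of *trial points* in $X$ at which $f$ and $p$ are evaluated. We assume that this sequence is dense in $X$ with probability one and independent of the variables $E_Q$. It may consist of uniform random points, with or without additional local searches, or of the centers of all cells. We let $c_Q$ be the first trial point lying in $Q$.

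**Algorithm.**

*Step 1.* Set $j=1$, $l=4$ and $t_0=-\infty$.

*Step 2.* Take trial points until every cell of depth $j$ contains one. While $l$ is not admissible at depth $j$, double it. Put $m_j=m_j(l)$.

*Step 3.* Update the target.

*Step 3.1 (restart).* If $l$ has just been doubled, or if $m_j>t_{j-1}$, set $t_j=m_j+\epsilon_j$.

*Step 3.2.* Otherwise set $t_j=\min\{t_{j-1},\,m_j+\epsilon_j\}$.

*Step 4.* Let $Q$ be the selected cell of $\mathcal K_j(t_j,l)$, and output the incumbent $x_j^*=c_Q$. Increase $j$ by one and return to Step 2.

In both branches of Step 3,

$$m_j\le t_j\le m_j+\epsilon_j, \tag{8}$$

so the family in Step 4 is nonempty. By Theorem 1(1), $l$ is doubled only when $l<2L$. Thus $l\le4L$ throughout, and $l$ takes at most $1+\log_2L$ values.

## 4. Convergence of the algorithm

Let $r\le\infty$ be the number of restarts, counting the one at $j=1$. It depends on the trial points but not on the variables $E_Q$. Write

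$$\Lambda=\sum_{j\ge1}\|x_{j+1}^*-x_j^*\|,\qquad \delta_j=4L2^{-j}.$$

**Theorem 3.** (1) *We have $p(x_j^*)\le\delta_j$ for all $j$, and $f(x_j^*)\le f^*+\epsilon_j+\delta_j$ for all large $j$.*

(2) *Conditionally on the trial points, the expectation of $\Lambda$ is at most $16nr$.*

**Proof.** (1) The selected cell has $T\le0$, so $p(x_j^*)\le\delta_j$ and $f(x_j^*)\le t_j+\delta_j$. Once $l$ has its final value, Theorem 1(3) and (8) give $t_j\le f^*+\epsilon_j$.

(2) Assume $r<\infty$. The restarts divide the stages into $r$ intervals. Within each interval $l$ is constant and $t_j$ is nonincreasing. By Theorems 1(2) and 2, each interval contributes at most $14n+1$ to the expectation. A move from one interval to the next has length at most $1$, and $14n+2\le16n$. □

**Lemma 4.** (1) *If $\epsilon_j=\epsilon>0$ for all $j$, then $r\le(1+\log_2L)(1+3L/\epsilon)$.*

(2) *We have $r<\infty$ whenever*

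$$f^*-\varphi(\delta_j)+\delta_j\le\epsilon_j\quad\text{for all large }j. \tag{9}$$

**Proof.** (1) Consider the stages that share one value of $l$. On them $m_j$ is nondecreasing, so $t_j=m_i+\epsilon$, where $i$ is the latest restart. Each restart after the first of these stages thus requires $m_j$ to have risen by more than $\epsilon$ since the previous one. All $m_j$ lie in $[\min_Xf-2L,\ \max_Xf]$, an interval of length at most $3L$. So each value of $l$ accounts for at most $1+3L/\epsilon$ restarts.

(2) Choose $j_0$ such that, for $j\ge j_0$, inequality (9) holds and $l$ is not doubled. Theorem 1(3) and the monotonicity of $\varphi$ give

$$m_j\le f^*\le m_j+\epsilon_j,\qquad j\ge j_0.$$

Suppose a restart occurs at some $i\ge j_0$. Then $t_i\ge f^*\ge m_{i+1}$. So stage $i+1$ is not a restart, and $t_{i+1}\ge f^*$. By induction no later restart occurs. □

We can now prove the main result.

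**Theorem 4.** *Let $(P)$ be feasible, and run the algorithm with $\epsilon_j=\epsilon>0$. Then*

$$\mathbb E\Lambda\le16n(1+\log_2L)(1+3L/\epsilon). \tag{10}$$

*With probability one, $x_j^*$ converges to a point $\bar x$ such that*

$$\bar x\in S,\qquad f^*\le f(\bar x)\le f^*+\epsilon.$$

**Proof.** Theorem 3(2) and Lemma 4(1) give (10). Hence $\Lambda<\infty$ with probability one, and then $x_j^*$ is a Cauchy sequence. By Theorem 3(1), its limit satisfies $p(\bar x)=0$ and $f(\bar x)\le f^*+\epsilon$. □

Theorem 4 yields (2) with an exactly feasible limit. Letting the tolerances vanish removes the remaining error on stable problems.

**Theorem 5.** *Let $(P)$ be feasible, and run the algorithm with $\epsilon_j=1/j$. With probability one:*

(1) *$\operatorname{dist}(x_j^*,S^*)\to0$;*

(2) *if $(P)$ is stable, then $\Lambda<\infty$ and $x_j^*$ converges to a global minimizer.*

**Proof.** By Theorem 3(1), every accumulation point has $p=0$ and $f\le f^*$. This proves (1). Since $\ln(1/\delta_j)\sim j\ln2$, stability gives $j(f^*-\varphi(\delta_j)+\delta_j)\to0$, so (9) holds. Lemma 4(2) and Theorem 3(2) show that $\Lambda<\infty$ with probability one. The limit lies in $S^*$ by (1). □

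**Corollary 1.** *Let $(P)$ be feasible and $\epsilon>0$. Draw $u$ uniformly from $(0,\epsilon)$, independently of everything else. Run the algorithm with $\epsilon_j=1/j$ and with $p$ replaced by $\max\{0,p-u\}$. With probability one, $\Lambda<\infty$ and $x_j^*$ converges to a point $\bar x$ with $f(\bar x)\le f^*$ and $p(\bar x)<\epsilon$.*

**Proof.** The new penalty term is $L$-Lipschitz, and its relaxed optimal value is $s\mapsto\varphi(u+s)$. The monotone function $\varphi$ is differentiable at almost every $u$. For such $u$ we have $\varphi(u)-\varphi(u+s)=O(s)$, so the new problem is stable. By Theorem 5, the limit satisfies $p(\bar x)\le u$ and $f(\bar x)=\varphi(u)\le f^*$. □

The logarithm in Definition 1 is only a convenient choice. Let $\psi\ge0$ be nondecreasing with $\psi(0+)=0$. Then $\epsilon_j=\psi(j2^{-j})^{1/2}+1/j$ tends to zero, and it satisfies (9) for every problem with $f^*-\varphi(u)=O(\psi(u))$.

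The evaluation cost is that of grid search. If the trial points are the cell centers, listed by depth, then stage $j$ needs fewer than $2^{nj+1}$ evaluations. So $\delta_j=O(LN^{-1/n})$ after $N$ evaluations, which is the minimax order for Lipschitz minimization (see [7]). We claim no rate for $\|x_j^*-\bar x\|$.

## 5. Optimality of the convergence results

In this section an *algorithm* is any procedure of the following kind. It has a random seed, uniform on $[0,1]$, which can encode countably many random numbers. At step $N$ it queries a point of $X$, receives the values and all derivatives of the problem functions there, and outputs a point $x_N\in X$. Queries and outputs are Borel functions of the seed and the answers received so far. The algorithm is *deterministic* if it ignores the seed. Our method with uniform trial points has this form if it repeats its incumbent between stages.

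Let $n\ge2$ and write $x=(y,s)$, where $y\in Y=[0,1]^{n-1}$ and $s\in[0,1]$. The hard problems are

$$\min f(y)\quad\text{s.t.}\quad g(y,s)\le0,\quad (y,s)\in X, \tag{11}$$

with $f,g\in C^\infty$. The function $g$ will be $1$-Lipschitz with $0\le g\le1/2$, so $p=g^2$ is $1$-Lipschitz too.

A *deletion rule* starts from a nonempty compact set $K_0\subseteq Y$. Given random points $\tilde x_1,\dots,\tilde x_N$, regarded as functions of the seed, it names a nonempty compact set $K_N\subseteq K_{N-1}$. The set $K_N$ may depend on these functions, but not on the realized seed.

**Lemma 5.** *Fix an algorithm, a smooth $f$ and a deletion rule. There are random points $\tilde x_N$, a number $z$ and a function $g$ as above with the following properties. If $K_N$ are the sets that the rule produces from the $\tilde x_N$, then the feasible set of (11) is $(\bigcap_NK_N)\times\{z\}$. The outputs of the algorithm on (11) satisfy*

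$$\Pr\{x_N\ne\tilde x_N\}\le2^{-N}. \tag{12}$$

**Proof.** We shall choose closed intervals $H_0=[0,1]\supset H_1\supset\cdots$. The middle third of $H_{N-1}$ is cut into $N2^N$ equal parts, and $H_N$ is one of them. Its length is therefore known in advance. Let $\beta_N:R\to[0,1]$ be smooth, equal to $1$ on the middle third of $H_N$, and supported in the interior of $H_N$. We take it to be a translate of a function fixed in advance.

Let $\|\cdot\|_{C^N}$ denote the largest supremum norm of a partial derivative of order at most $N$. Fix in advance numbers $a_N>0$ so small that

$$\|a_N\beta_N(s)\chi(y)\|_{C^N}\le2^{-N-1}/n\quad\text{whenever }\|\chi\|_{C^N}\le1. \tag{13}$$

Let $g_0$ be the constant $\sum_Na_N\le1/2$.

Suppose $g_{N-1}$ is defined. Run the algorithm for $N$ steps with constraint $g_{N-1}$, and call its last output $\tilde x_N$. The rule then gives $K_N$. Every closed set is the zero set of a nonnegative smooth function. So there is a smooth $\chi_N:Y\to[0,1]$ with $\|\chi_N\|_{C^N}\le1$ that equals $1$ exactly on $K_N$.

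The last coordinates of the $N$ queries meet the interiors of at most $N$ of the $N2^N$ candidates for $H_N$. Choose a candidate whose interior is met with probability at most $2^{-N}$, and put $g_N=g_{N-1}-a_N\beta_N\chi_N$.

By (13), $g_N$ converges with all derivatives to the $1$-Lipschitz function

$$g(y,s)=\sum_Na_N\big(1-\beta_N(s)\chi_N(y)\big).$$

Its zero set is $(\bigcap K_N)\times\{z\}$, where $\{z\}=\bigcap H_N$. All $\beta_i$ with $i\ge N$ vanish outside the support of $\beta_N$. Hence $g=g_{N-1}$ near every point whose last coordinate is not interior to $H_N$. The first $N$ steps on $g$ and on $g_{N-1}$ therefore coincide, except with probability at most $2^{-N}$. □

By (12) and the Borel–Cantelli lemma, with probability one $x_N=\tilde x_N$ for all large $N$. For a deterministic algorithm, (12) gives equality for all $N$.

**Theorem 6.** *Let $n\ge2$. There is an $f\in C^\infty$ with the following property. For every algorithm there is a feasible $C^\infty$ problem (11) on which*

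$$\Pr\{x_N\text{ converges to a global minimizer}\}=0.$$

**Proof.** Identify the middle-thirds Cantor set $C$ with the set of binary sequences. Each digit is locally constant on $C$, so it extends to a smooth function on $[0,1]$. Relabel the digits as $d_i$ $(i\ge1)$ and $w_{i,k}$ $(i,k\ge1)$, and regard them as functions of the first coordinate $y_1$. Put

$$f=\sum_{i,k}c_{i,k}w_{i,k},$$

with $c_{i,k}>0$ so small that the series converges with all derivatives.

Let $B_1,B_2,\dots$ list the dyadic subintervals of the seed space. The deletion rule keeps a counter $k_i$ for each $i$, initially equal to $1$. Let $e_i\in\{0,1\}$ be its parity. The current set consists of those $y$ with $y_1\in C$ such that, for every $i$,

$$w_{i,k}=1\ \text{ for all }k<k_i,\qquad\text{and}\qquad\big(d_i=e_i\ \text{ or }\ w_{i,k_i}=1\big). \tag{14}$$

This set is compact. It is nonempty, since all $w_{i,k}$ may equal $1$, and it shrinks when a counter is raised. At step $N$, the rule raises by one each counter $k_i$ with $i\le N$ for which

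$$\Pr\{|d_i(\tilde x_N)-e_i|<1/3\mid B_i\}>2/3. \tag{15}$$

Apply Lemma 5, and let $G$ be the set of seeds for which $x_N$ converges to a global minimizer. Suppose $\Pr(G)>0$. By the Lebesgue density theorem, $\Pr(G\mid B_i)>2/3$ for some $i$. Split $G$ into $G_0$ and $G_1$ according to the digit $d_i$ of the limit. Almost everywhere on $G_e$ we have $d_i(\tilde x_N)\to e$. There are two cases.

*The counter $k_i$ has a final value $k$, of parity $e$.* A feasible point with $d_i\ne e$ has $w_{i,k}=1$. Change its digit $d_i$ to $e$ and its digit $w_{i,k}$ to $0$. This preserves (14) for every index at every step, and it lowers $f$. So every global minimizer has $d_i=e$, and $G=G_e$. Then (15) holds for all large $N$, so the counter is raised again. This is a contradiction.

*The counter $k_i$ tends to infinity.* For each $e\in\{0,1\}$, inequality (15) holds with $e_i=e$ for infinitely many $N$. Almost everywhere on $G_{1-e}$, the inequality $|d_i(\tilde x_N)-e|<1/3$ eventually fails. Hence $\Pr(G_{1-e}\mid B_i)\le1/3$. Adding the two bounds gives $\Pr(G\mid B_i)\le2/3$, again a contradiction. □

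Theorems 4 and 6 and Corollary 1 together determine which tolerances can replace those in (2).

**Corollary 2.** *Let $n\ge2$ and $\epsilon_f,\epsilon_p\ge0$. The following are equivalent:*

(1) *some algorithm converges with probability one, on every feasible $C^1$ problem $(P)$, to a point with $f\le f^*+\epsilon_f$ and $p\le\epsilon_p$;*

(2) *$\epsilon_f+\epsilon_p>0$.*

We turn to the length of the path.

**Theorem 7.** *Let $n\ge3$ and $\epsilon>0$, and consider the feasible $C^\infty$ problems with $L=1$.*

(1) *Suppose that on each of them an algorithm converges with probability one to a feasible point with $f\le f^*+\epsilon$. Then on one of them*

$$\mathbb E\sum_N\|x_{N+1}-x_N\|\ge\frac{n-2}{24}\Big(1+\frac1\epsilon\Big).$$

(2) *Suppose that on each of them a deterministic algorithm satisfies $\operatorname{dist}(x_N,S)\to0$. Then on one of them $\sum_N\|x_{N+1}-x_N\|=\infty$.*

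**Proof.** Distances from an output to subsets of $Y$ refer to its $y$-part.

(1) Put $h=\lfloor1/(2\epsilon)\rfloor$, $M=2^{n-2}$ and $\eta=1/(8M)$. Take $f=y_1$ and

$$K_0=\{0,2\epsilon,\dots,2h\epsilon\}\times\{0,1\}^{n-2}.$$

This set consists of $h+1$ layers, each with $M$ points at mutual distance $1$. Call the remaining points of the lowest nonempty layer *active*.

Call step $N$ a *checkpoint* if $2^{-N}\le\eta$ and $\tilde x_N$ is within $1/4$ of an active point with probability at least $1-\eta$. At a checkpoint the rule deletes the active point most likely to be within $1/4$ of $\tilde x_N$, unless it is the last point of the whole set. At other steps the rule does nothing.

Apply Lemma 5. If the checkpoints ceased, the set would stay constant. The algorithm would then converge to an active point with probability one, because the other feasible points have $f\ge f^*+2\epsilon$. This would force another checkpoint. So every layer passes through checkpoints with $k=M,M-1,\dots,1$ active points.

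Let $N$ be a checkpoint with $k\ge2$ active points, and let $N'$ be the next one. Consider the event that $x_N$ is within $1/4$ of the deleted point and $x_{N'}$ is within $1/4$ of another point of the same layer. By (12), its probability is at least

$$\frac{1-\eta}{k}-3\eta\ge\frac1{2k}.$$

On this event $\|x_{N'}-x_N\|\ge1/2$. Each layer therefore contributes at least $\sum_{k=2}^M1/(4k)\ge(n-2)/8$ to the expected length. Finally, $h+1\ge\max\{1,1/(2\epsilon)\}\ge(1+1/\epsilon)/3$.

(2) Take $f=0$. The rule works in phases. Each phase begins with a cube in $Y$, the first with $Y$ itself. If the cube has side $a$, choose an integer $b\ge2$ with $(b^2-1)a/(4b)\ge1$. Cut the cube into $b^{n-1}$ equal subcubes, and keep from each only the concentric cube of half the side. The kept cubes are at mutual distance at least $a/(2b)$.

Whenever the output comes within $a/(8b)$ of a kept cube, delete that cube. If it is the last one, start the next phase with it instead.

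Apply Lemma 5. Every wait ends, since otherwise the set would stay constant and $\operatorname{dist}(x_N,S)$ would not tend to zero. In each phase the output visits $b^{n-1}\ge b^2$ cubes, and it moves at least $a/(4b)$ between consecutive visits. So each of the infinitely many phases adds at least $1$ to the length. □

For $L=1$ and $n\ge3$, part (1) matches (10) up to an absolute factor. Part (2) shows that randomization is necessary for finite length. It is not necessary for convergence alone. If Step 4 always takes the first child of positive weight in a fixed order, then after the last restart the selected ancestor at each depth moves only forward in lexicographic order, so it is eventually constant.

## 6. Conclusions

For feasible $C^1$ problems, either of the two errors in the convergence theorem of Zhu and Ali can be removed, and the incumbents then converge with probability one along a path of finite length. Both errors can be removed on stable problems. These include problems with analytic constraints and problems satisfying the Mangasarian–Fromovitz condition at their global minimizers. For $n\ge2$, no algorithm removes both on all smooth problems.

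The results are theoretical, and we report no numerical experiments. Theorem 6 does not cover $n=1$, and Theorem 7 does not cover $n\le2$.
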